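# LOWER BOUNDS FOR STRONGLY LENGTH-BOUNDED ELEMENTARY FORMAL SYSTEMS WITHOUT AUXILIARY CONSTANTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Strongly length-bounded elementary formal systems give hypothesis spaces with M-finite thickness without any bound on the number of axioms or predicate symbols. Sato noted that they define every context-free language of nonempty strings. This paper proves unconditional limits on extending that theorem, for systems whose only constants are the letters of the underlying alphabet.

Over every alphabet with at least two letters, we construct a context-free language whose complement has no such system, although a length-bounded system over the same alphabet defines it. The prime numbers, written in the base given by the alphabet size, have no such system either. We also obtain explicit finite data that refute all such systems with a given number of axioms. In contrast, these systems define some NP-complete languages, and with auxiliary constants they define every nondeterministic linear-time language of nonempty strings.

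## 1. Introduction

An inference machine in the sense of Gold [6] can identify only what its hypothesis space can express. Sato [13] studied spaces with M-finite thickness. Under suitable effectiveness assumptions, the finite tell-tales of Angluin [2] characterize for these spaces both inferability from positive data and the refutable inferability of Mukouchi&Arikawa [12].

This theory is applied in [13] to three kinds of classes of length-bounded elementary formal systems (EFS's). Two of them, due to Shinohara [16], bound the number of predicate symbols or of axioms. The third consists of *strongly* length-bounded EFS's, in which a clause with one body atom must decrease the length. Every class of these that is closed under subsets has M-finite thickness (Sato&Moriyama [14]; see [13, Lemmas 4.8 and 4.12]). Their expressive power is described in [13, Theorem 4.11]: they define all context-free subsets of $\Sigma^+$.

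In the present paper we ask how far that theorem can be improved. The constants of an EFS are the letters of a fixed alphabet $\Sigma$, with $|\Sigma|\ge2$.

We first prove a necessary condition for definability. If a definable language carries a distribution that looks uniform on every small set of positions, then a typical string can be turned into another member of the language by a few cuts and pastes.

Next, we construct a context-free language whose complement violates this condition. Thus Sato's theorem does not extend even to complements of context-free languages, and strong length-boundedness properly restricts length-boundedness. A sieve argument also rules out the primes, which are classically known not to be context-free ([7], [15]). Our bounds allow any arity, repeated variables and branching clauses.

Finally, we derive explicit tell-tales and consider auxiliary constants, which are used in [3] to simulate context-sensitive grammars. Our lower bounds do not cover them. A counterexample among complements of context-free languages in that setting would show that nondeterministic linear time is not closed under complement.

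The closest earlier work we know concerns machines with few or no auxiliary symbols. Jeż&Jurdziński [9] study length-reducing automata of this kind. Hemaspaandra et al. [8] show that nondeterministic machines with no space overhead accept all context-free languages but, by a space hierarchy theorem of Seiferas, not all context-sensitive ones. Lack of space cannot explain our first example, which is decidable in logarithmic space. We use instead Bazzi's theorem on bounded independence [4]. Quadratic forms with Hankel matrices, on which the example is built, were used for a different lower bound by Ajtai [1].

In §2 we prove the necessary condition. §3 gives the two examples, and §4 treats tell-tales and auxiliary constants.

## 2. Strongly Length-bounded Elementary Formal Systems

In this section, we examine the first few steps of a derivation.

Let $\Sigma=\{0,\dots,q-1\}$ with $q\ge2$. A *pattern* is a nonempty string of constants and variables. An *atom* $A$ is a predicate symbol applied to one or more patterns, and $|A|$ is their total length. Substitutions replace variables by nonempty strings of constants. An EFS $\Gamma$ is a finite set of clauses, called *axioms*. A ground atom is *true* if it lies in the least Herbrand model of $\Gamma$. For a fixed unary predicate symbol $p$, put $L(\Gamma,p)=\{w\in\Sigma^+\mid p(w)\text{ is true}\}$. Except in §4.2, all constants belong to $\Sigma$.

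DEFINITION 2.1 ([13]). An EFS is *length-bounded* if every axiom $A\leftarrow B_1,\dots,B_m$ satisfies $|A\theta|\ge|B_1\theta|+\dots+|B_m\theta|$ for all substitutions $\theta$. It is *strongly length-bounded* if, moreover, the inequality is strict whenever $m=1$.

In such an axiom the body has total length at most $|A|$. Substituting a long string for one variable shows that no variable occurs more often in the body than in the head.

For a length $n$, put
$$\sigma=\lfloor n^{1/100}\rfloor,\qquad t=\sigma^{10}.$$
**Throughout §2 and §3, $n$ is sufficiently large. The threshold and all constants implied by $O$ and $\Omega$ depend only on $q$.**

DEFINITION 2.2. An EFS is *$n$-small* if it is strongly length-bounded, has at most $2^\sigma$ axioms, and has no head longer than $\sigma$.

A fixed strongly length-bounded EFS is $n$-small for all large $n$. For the rest of §2, $\Gamma$ is $n$-small.

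### 2.1. Templates

A *goal* is a finite sequence of ground atoms with predicate symbols from $\Gamma$. It is *true* if all its atoms are true. Its *shape* consists of its predicate symbols and argument lengths. A goal is *short* if it has at most $\sigma(1+\log_2n)$ atoms and total length at most $n-\sigma^3/3$.

There are at most $(\sigma+1)2^\sigma$ predicate symbols, each of arity at most $\sigma$. Hence short goals have $2^{O(\sigma^2\log^2n)}$ shapes, and the set $\mathcal S$ of short goals satisfies
$$|\mathcal S|\le q^n2^{-2\sigma}.\tag{1}$$

DEFINITION 2.3. A *template* $(\pi,G)$ consists of a pattern $\pi$, a sequence $G$ of atoms, and a prescribed length for each variable. Only substitutions respecting these lengths are applied to it. We require:

(i) Each of $\pi$ and $G$ has total length at most $t/4$ and contains no variable twice. Every variable of $G$ occurs in $\pi$.

(ii) For every $\theta$, the string $\pi\theta$ has length $n$ and $G\theta$ is a short goal.

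(iii) For every $\theta$, if $G\theta$ is true, then $\pi\theta\in L(\Gamma,p)$.

The template is *faithful* if every variable of $\pi$ occurs in $G$.

Up to renaming variables, there are $2^{O(t\log n)}\le2^{\sigma^{11}}$ templates. Call $w\in\Sigma^n$ *plain* if no factor of length $\sigma$ occurs in it at two different positions.

LEMMA 2.4. *For every plain $w\in L(\Gamma,p)\cap\Sigma^n$, there are a template $(\pi,G)$ and a substitution $\theta$ such that $\pi\theta=w$ and $G\theta$ is true.*

PROOF. Start with the goal $p(w)$. At each step choose a shortest atom. It is the head of a ground instance of an axiom with a true body; replace it by that body. Stop after $\sigma^3$ steps, or earlier if the goal becomes empty. The final goal is true.

CLAIM A: The final goal is short.

PROOF OF THE CLAIM A. Put an atom in class $j$ if its length lies in $[2^j,2^{j+1})$. When an atom of class $j$ is replaced, all lower classes are empty. They receive at most $\sigma$ atoms, and class $j$ receives at most one. So no class ever has more than $\sigma$ atoms, and there are at most $\sigma(1+\log_2n)$ atoms in all.

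For a goal with $k$ atoms and total length $\ell$, consider $2\ell-k$. This number decreases at every step:

- An empty body decreases $\ell$ by at least one and $k$ by one.
- A body with one atom decreases $\ell$ and preserves $k$.
- A longer body increases $k$ without increasing $\ell$.

After $\sigma^3$ steps we therefore have $2\ell\le2n-\sigma^3+k$, so $\ell\le n-\sigma^3/3$. The empty goal is also short. This proves the claim.

For each axiom, match the variable occurrences in its body injectively with occurrences of the same variables in its head. A step then moves letters along this matching, discards the other letters of the head, and creates a *new* letter for each constant of the body. No letter is duplicated.

Each goal thus splits into *pieces*, each lying within one argument. A piece is either a new letter or an interval of $w$, and these intervals are disjoint. A step makes at most $\sigma$ cuts and creates at most $\sigma$ letters, so there are never more than $3\sigma^4$ pieces.

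Call a position of $w$ *inspected* if, at some step, its letter is matched by a constant of the head or lies in the value of a variable repeated in the head.

CLAIM B: At most $6\sigma^9$ positions are inspected.

PROOF OF THE CLAIM B. Take two occurrences of a variable in the head used at some step. Cut its value at the piece boundaries of both occurrences, obtaining at most $6\sigma^4$ parts. A part with more than one letter occurs on two disjoint intervals of $w$, so it is shorter than $\sigma$. The value therefore has length at most $6\sigma^5$. There are at most $\sigma^3$ steps and at most $\sigma$ symbols in each head, which proves the claim.

Now cut $w$ on both sides of each inspected position and at the ends of the intervals surviving in the final goal. Keep the inspected letters as constants. Replace every other resulting interval by a new variable with that prescribed length. This gives $\pi$ and $\theta$. The same replacements in the final goal give $G$. Both $\pi$ and $G$ have $O(\sigma^9)\le t/4$ symbols, so (i) and (ii) hold.

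For (iii), change the uninspected letters arbitrarily and carry the changes through the derivation. Letters matched by constants or repeated variables of a head do not change. Every other variable occurs once in the head and at most once in the body. Hence each step is still an instance of the same axiom. If the changed final goal is true, so is the changed initial atom. □

### 2.2. Isolated Strings

DEFINITION 2.5. An *edit* is a map $\varphi:\Sigma^n\to\Sigma^n$ specified by a list of at most $t$ items. Each item is a letter or an interval of positions, and the intervals are pairwise disjoint. The string $\varphi(w)$ is the concatenation, in the listed order, of these letters and the corresponding factors of $w$.

A string $w\in L\cap\Sigma^n$ is *isolated in $L$* if, for every edit $\varphi$, the condition $\varphi(w)\in L$ implies $\varphi(w)=w$.

There are $2^{O(t\log n)}$ edits.

LEMMA 2.6. *If $(\pi,G)$ and $(\pi',G')$ are faithful templates and $G\theta=G'\theta'$, then some edit maps $\pi\theta$ to $\pi'\theta'$.*

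PROOF. Cut the common goal at the symbol boundaries of $G$ and $G'$. There are at most $t/2$ parts. Each is a constant of $G$ or comes from an interval of $\pi\theta$, and these intervals are disjoint. The string $\pi'\theta'$ consists of some of these parts, each used once, and at most $t/4$ constants. □

DEFINITION 2.7. Let $U$ be the uniform distribution on $\Sigma^n$. A distribution $\mu$ on $\Sigma^n$ is *locally uniform* if $|\mu(X)-U(X)|\le2^{-\sqrt n}U(X)$ for every event $X$ determined by at most $\sqrt n$ positions.

We use the following theorem in its form for sandwiching polynomials.

THEOREM 2.8 (BAZZI [4]). *Let $F$ be a Boolean formula in conjunctive normal form with $m$ clauses, and let $0<\varepsilon<1/2$. There is a real polynomial $P$ of degree $O(\log^2(m/\varepsilon))$ such that $P\ge F$ on all Boolean inputs and $\mathbf EP\le\mathbf EF+\varepsilon$ on uniform inputs.*

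LEMMA 2.9. *Let $X\subseteq\Sigma^n$ be an intersection of at most $2^{\sigma^{11}}$ events, each determined by at most $t$ positions. If $\mu$ is locally uniform, then $\mu(X)\le8\bigl(U(X)+2^{-2\sigma^{11}}\bigr)$.*

PROOF. Generate each letter by reducing a uniform $z$-bit number modulo $q$, where $z=\lceil\log_2(2qn)\rceil$. Each letter has probability between $(1-\frac1{2n})/q$ and $(1+\frac1{2n})/q$. The resulting distribution $\nu$ on $\Sigma^n$ therefore satisfies $U/2\le\nu\le2U$.

In terms of the bits, $X$ has a conjunctive normal form with at most $2^{\sigma^{11}+tz}$ clauses. Theorem 2.8, with $\varepsilon=2^{-2\sigma^{11}}$, gives a polynomial $P$ of degree at most $k=O(n^{0.22})$. Let $R(w)$ be the average of $P$ over the bit strings producing $w$. Then $R$ is a sum of functions of at most $k$ letters, $R\ge1_X$, and
$$\mathbf E_UR\le2\mathbf E_\nu R\le4U(X)+2\varepsilon.$$

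Expand $R$ in the characters of $\mathbb Z_q^n$. At most $(qn)^k$ characters occur. Since $R\ge0$, each coefficient has modulus at most $\mathbf E_UR$. Each nontrivial character that occurs has $\mu$-mean of modulus at most $2^{-\sqrt n}$. Thus
$$\mu(X)\le\mathbf E_\mu R\le\bigl(1+(qn)^k2^{-\sqrt n}\bigr)\mathbf E_UR\le2\mathbf E_UR.\qquad\square$$

THEOREM 2.10. *If $\Gamma$ is $n$-small and $\mu$ is locally uniform, then the strings isolated in $L(\Gamma,p)$ have total $\mu$-probability $O(n^22^{-\sigma})$.*

PROOF. Two given positions begin equal factors of length $\sigma$ with $U$-probability $q^{-\sigma}$, even if the factors overlap. This event depends on at most $2\sigma$ letters. So the strings that are not plain have $\mu$-probability at most $2n^22^{-\sigma}$.

Enumerate the faithful templates as $(\pi_1,G_1),(\pi_2,G_2),\dots$, and put
$$X_i=\{\pi_i\theta\mid G_i\theta\text{ is not an instance of any }G_j\text{ with }j<i\}.$$
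The maps $\pi_i\theta\mapsto G_i\theta$ embed the sets $X_i$ into pairwise disjoint subsets of $\mathcal S$. By (1), $\sum_iU(X_i)\le2^{-2\sigma}$.

CLAIM: Every plain isolated string $w$ belongs to some $X_i$.

PROOF OF THE CLAIM. Take $(\pi,G)$ and $\theta$ from Lemma 2.4. The template is faithful, since otherwise we could change one letter of $w$ without changing $G\theta$. Let $i$ be least such that $G\theta=G_i\theta'$ for some $\theta'$. Then $\pi_i\theta'\in X_i\cap L(\Gamma,p)$. Lemma 2.6 and isolation give $\pi_i\theta'=w$, as claimed.

A goal is an instance of $G_j$ exactly when it has the right shape and has the constants of $G_j$ in their prescribed places. Each letter of $G_i\theta$ is a constant or a letter at a fixed position of $\pi_i\theta$. Hence exclusion of $G_j$ is a condition on at most $t$ positions, and so is being an instance of $\pi_i$. Lemma 2.9 now gives
$$\sum_i\mu(X_i)\le8\bigl(2^{-2\sigma}+2^{-\sigma^{11}}\bigr).\qquad\square$$

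## 3. Languages That Are Not Definable

In this section, we apply §2 to two explicit languages.

### 3.1. The Complement of a Context-free Language

Fix a prime $r\ge q$ with $r\equiv1\pmod4$, and a quadratic nonresidue $a$ modulo $r$. Regard $\Sigma$ as a subset of $\mathbb F_r$, and put $\chi(x)=\exp(2\pi ix/r)$. Unless stated otherwise, probabilities refer to independent uniform letters.

Let $P$ be a multilinear polynomial of degree at most two over $\mathbb F_r$. For disjoint sets $I,J$ of indices, form the matrix of coefficients of $x_ix_j$, with $i\in I$ and $j\in J$. The *cut rank* of $P$ is the largest rank of such a matrix. Cut rank is subadditive. We need a standard estimate.

LEMMA 3.1. *There is $\kappa>0$, depending only on $q$ and $r$, such that $|\mathbf E\chi(P)|\le2\cdot2^{-\kappa\rho}$ whenever $P$ has cut rank $\rho$.*

PROOF. Choose $I,J$ giving an invertible $\rho\times\rho$ matrix $W$, and fix all other variables. Then $P=x^{\mathsf T}Wy+P_1(x)+P_2(y)$. Put $\alpha=\max_{b\ne0}|\mathbf E_{z\in\Sigma}\chi(bz)|<1$. By the Cauchy–Schwarz inequality,
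$$|\mathbf E\chi(P)|^2\le\mathbf E_{x,x'}\bigl|\mathbf E_y\chi((x-x')^{\mathsf T}Wy)\bigr|\le\mathbf E_{x,x'}\alpha^{k},$$
where $k$ is the number of nonzero entries of $(x-x')^{\mathsf T}W$. This vector takes each value with probability at most $2^{-\rho}$. For a small constant $\eta>0$, at most $(3r/\eta)^{\eta\rho}\le2^{\rho/2}$ vectors have at most $\eta\rho$ nonzero entries. The last expectation is therefore at most $2^{-\rho/2}+\alpha^{\eta\rho}$. □

Fix an even $c\ge8$ with $2^{-\kappa c/4}\le r^{-3}$, and the following perfect matching on $\mathbb Z_c$:
$$\mathcal M=\bigl\{\{0,3\},\{1,2\},\{4,5\},\{6,7\},\dots,\{c-2,c-1\}\bigr\}.$$
No nonzero translation preserves $\mathcal M$, because $\{0,3\}$ is its only pair with difference $\pm3$ and $c\nmid6$.

For *blocks* $b,b'\in\Sigma^c$, with letters numbered from $0$, put
$$\beta(b,b')=\sum_{\{k,l\}\in\mathcal M,\ k<l}b_kb'_l\in\mathbb F_r.$$
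For a concatenation $u=u_0\cdots u_m$ of blocks, put $V(u)=\sum_{i=0}^m\beta(u_i,u_{m-i})$. Let $V$ vanish on the empty string.

DEFINITION 3.2.
$$K=\{uv\mid u\in(\Sigma^c)^+,\ v\in(\Sigma^c)^*,\ V(u)+aV(v)\ne1\},\qquad H=\Sigma^+\setminus K.$$

LEMMA 3.3. *$K$ is context-free, and $H$ is definable by a length-bounded EFS over $\Sigma$.*

PROOF. We have $V(b)=\beta(b,b)$ and $V(bub')=V(u)+\beta(b,b')+\beta(b',b)$. So every level set of $V$ has a linear grammar, and $K$ is a finite union of concatenations of two linear languages.

A two-way multihead finite automaton, which senses the ends of the input and coincidences of its heads, accepts $H$. It accepts if $c$ does not divide the length. Otherwise it tries every cut $uv$ at a block boundary, computing $V(u)$ and $V(v)$ with heads moving in opposite directions.

Represent a configuration by cutting the input on both sides of every scanned letter. The nonempty pieces are the arguments of an atom. Its predicate symbol records the state and which argument each head scans. A move only changes the cuts, so it is expressed by finitely many length-preserving clauses such as $s(x,0,1y)\leftarrow s'(x0,1,y)$. Similar clauses lead from $p(w)$ to the initial configuration. Accepting configurations are heads of clauses with empty bodies. □

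Call $n$ *admissible* if $n=cN$ with $N$ a power of two. For the rest of §3.1, $n$ is admissible.

The order of $a$ is divisible by $4$, and its cofactor in $r-1$ is odd. By the irreducibility criterion for binomials [10, Theorem 3.75], $X^N-a$ is irreducible over $\mathbb F_r$. Let $\xi$ be a root and let $\mathbb F=\mathbb F_r(\xi)$. Since $1,\xi,\dots,\xi^{N-1}$ is a basis and $\xi^N=a$,
$$\xi^m\ne1\qquad(0<|m|<4N).\tag{2}$$

Number the positions of $w\in\Sigma^n$ from $0$, and put
$$w^{(k)}=\sum_{i<N}w_{ci+k}\xi^i\quad(0\le k<c),\qquad Q(w)=\sum_{\{k,l\}\in\mathcal M}w^{(k)}w^{(l)}.$$
For $m<N$, the coefficient of $\xi^m$ in $Q(w)$ is $V(u)+aV(v)$, where $w=uv$ and $u$ has $m+1$ blocks. Hence
$$w\in H\iff Q(w)=\gamma,\qquad\text{where }\gamma=1+\xi+\dots+\xi^{N-1}\ne0.$$

For $f\in\mathbb F$, let $Q_f=\mathrm{Tr}(fQ)$, where $\mathrm{Tr}$ is the trace to $\mathbb F_r$. The coefficient of $w_{ci+k}w_{cj+l}$ in $Q_f$ is $\mathrm{Tr}(f\xi^{i+j})$ if $\{k,l\}\in\mathcal M$, and is zero otherwise. The trace form is nondegenerate, so $Q_f$ has cut rank $n/2$ when $f\ne0$. Fixing one letter lowers cut rank by at most one. By Lemma 3.1 and the choice of $c$,
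$$|\mathbf E\chi(P)|\le2r^{-3N}\quad\text{if }P\text{ has cut rank at least }n/4.\tag{3}$$

LEMMA 3.4. *We have $\Pr[w\in H]=r^{-N}+O(r^{-3N})$, and the uniform distribution on $H\cap\Sigma^n$ is locally uniform.*

PROOF. The indicator of $H$ is $r^{-N}\sum_f\chi(\mathrm{Tr}(f(Q-\gamma)))$. By (3), its mean is $r^{-N}+O(r^{-3N})$, even after fixing up to $n/4$ letters. By Bayes' rule, conditioning on $H$ changes the probability of any such assignment by a factor $1+O(r^{-2N})$. □

LEMMA 3.5. *For every edit $\varphi$,*
$$\Pr[w\in H,\ \varphi(w)\in H,\ \varphi(w)\ne w]\le r^{-N}2^{-\Omega(\sqrt n)}.$$

PROOF. Put $\lambda=\lceil\sqrt n\rceil$. Call an interval of $\varphi$ *long* if it has at least $c\lambda$ positions. The set $Y$ of input positions outside the long intervals has size at most $tc\lambda=O(n^{0.6})$. The longest interval $J$ has size at least $n/t\ge n^{0.9}$. The *displacement* of an interval is its starting position in $\varphi(w)$ minus its starting position in $w$.

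**Case 1.** All long intervals have the same displacement $cd$, for an integer $d$.

Fix the letters on $Y$. Then $\varphi(w)^{(k)}=\xi^d(w^{(k)}+\delta_k)$ for constants $\delta_k\in\mathbb F$. If all $\delta_k$ vanish, then $Q(w)=Q(\varphi(w))=\gamma$ implies $\xi^{2d}=1$. Since $|d|<N$, (2) gives $d=0$, and so $\varphi(w)=w$.

Otherwise the two equations imply $\Lambda(w)=0$, where
$$\Lambda(w)=\sum_{\{k,l\}\in\mathcal M}\bigl(\delta_lw^{(k)}+\delta_kw^{(l)}+\delta_k\delta_l\bigr)+\gamma-\xi^{-2d}\gamma.$$
Some $w^{(k)}$ has a nonzero coefficient, so this equation determines its $N$ letters from the other letters. Hence $\Pr[\Lambda=0]\le2^{-(N-|Y|)}$. Since $\Lambda$ is affine, (3) applies to every term with $f\ne0$ in the following sum:
$$\Pr[Q=\gamma,\ \Lambda=0]=r^{-2N}\sum_{f,g}\mathbf E\chi\bigl(\mathrm{Tr}(f(Q-\gamma)+g\Lambda)\bigr)\le r^{-N}\Pr[\Lambda=0]+2r^{-3N}.$$
Averaging over the letters on $Y$ settles this case.

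**Case 2.** Case 1 does not hold.

Put $P_{f,g}(w)=Q_f(w)+Q_g(\varphi(w))$. It is multilinear because the intervals of $\varphi$ are disjoint. For $h\in\mathbb F$, let $T(h)=(\mathrm{Tr}(h\xi^{i+j}))_{0\le i,j<\lambda}$.

CLAIM: There is $\zeta\in\mathbb F\setminus\{0\}$ such that every $P_{f,g}$ has cut rank at least $\frac12\operatorname{rank}T(g\zeta)$.

PROOF OF THE CLAIM. Suppose first that some long interval has displacement $D\not\equiv0\pmod c$. There is a pair $\{k,l\}\notin\mathcal M$ with $\{k+D,l+D\}\in\mathcal M$. In this interval, take $\lambda$ successive positions of residue $k$ as rows and $\lambda$ successive positions of residue $l$ as columns. The form $Q_f$ contributes nothing, so the coefficient matrix is $T(g\xi^e)$ for an integer $e$ independent of $f$ and $g$. Take $\zeta=\xi^e$.

Otherwise there are long intervals $I$ and $I'$, in this order and separated only by positions of $Y$, with displacements $cd\ne cd'$. Let $J$ have displacement $cd''$.

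Let $R$ consist of the last $\lambda$ positions of residue $1$ in $I$, and $R'$ of the first $\lambda$ such positions in $I'$. Then $R'=R+cm$ with $0<cm=O(n^{0.6})$. Let $C'$ consist of the first $\lambda$ positions of residue $2$ in $J$. The set $C=C'+cm$ also lies in $J$.

On $R\times C$ and $R'\times C'$, the form $Q_f$ has the same coefficient matrix $T(f\xi^e)$, for some $e$. The matrices of $Q_g\circ\varphi$ are $T(g\xi^{e+d+d''})$ and $T(g\xi^{e+d'+d''})$. So the two matrices of $P_{f,g}$ differ by $T(g\zeta)$, where $\zeta=\xi^{e+d''}(\xi^d-\xi^{d'})$. By (2), $\zeta\ne0$. One of the two matrices has at least half the rank of their difference, which proves the claim.

If $h\in\mathbb F$ is uniform and $v\in\mathbb F_r^\lambda$ is nonzero, then $h\sum_jv_j\xi^j$ is uniform, and hence so is $T(h)v$. The expected size of $\ker T(h)$ is therefore less than $2$. By Markov's inequality, $\operatorname{rank}T(g\zeta)>\lambda/2$ for all but a fraction $2r^{-\lambda/2}$ of the elements $g$.

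Expanding both indicators gives
$$\Pr[w\in H,\ \varphi(w)\in H]\le r^{-2N}\sum_{f,g}|\mathbf E\chi(P_{f,g})|.$$
By (3), the pairs with cut rank at least $n/4$ contribute at most $2r^{-3N}$. For each $g$ at most one $f$ remains, since $P_{f,g}-P_{f',g}=Q_{f-f'}$ has cut rank $n/2$ when $f\ne f'$. By the claim and Lemma 3.1, the remaining pairs contribute at most
$$r^{-N}\bigl(2r^{-\lambda/2}+2\cdot2^{-\kappa\lambda/4}\bigr).\qquad\square$$

THEOREM 3.6. *Let $n$ be sufficiently large and admissible. If $\Gamma$ is $n$-small and $L(\Gamma,p)\cap\Sigma^n\subseteq H$, then*
$$|L(\Gamma,p)\cap\Sigma^n|\le2^{-\sigma/2}\,|H\cap\Sigma^n|.$$
*In particular, no strongly length-bounded EFS over $\Sigma$ defines $H$.*

PROOF. Let $\mu$ be uniform on $H\cap\Sigma^n$, which is nonempty by Lemma 3.4. Sum Lemma 3.5 over the $2^{O(t\log n)}$ edits. This shows that the strings not isolated in $H$ have $\mu$-probability $2^{-\Omega(\sqrt n)}$. Every other string of $L(\Gamma,p)\cap\Sigma^n$ is isolated in $L(\Gamma,p)$. By Lemma 3.4 and Theorem 2.10, these have $\mu$-probability $O(n^22^{-\sigma})$. □

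A grammar for $K$ in Chomsky normal form translates into a strongly length-bounded EFS. Together with Lemma 3.3, this gives:

COROLLARY 3.7. *Let $|\Sigma|\ge2$. The languages of strongly length-bounded EFS's over $\Sigma$ are not closed under complement in $\Sigma^+$. They form a proper subclass of the languages of length-bounded EFS's over $\Sigma$.*

### 3.2. Prime Numbers

In this subsection, we combine templates with the large sieve. The letter $\ell$ ranges over primes.

THEOREM 3.8 (MONTGOMERY [11]). *Suppose that a set contained in $Z$ consecutive integers avoids $\omega(\ell)<\ell$ residue classes modulo each prime $\ell$. Then, for every $D\ge1$, its size is at most*
$$(Z+D^2)\Big/\sum_{d\le D,\ d\text{ squarefree}}\ \prod_{\ell\mid d}\frac{\omega(\ell)}{\ell-\omega(\ell)}.$$

THEOREM 3.9. *Let $n$ be sufficiently large and let $\Gamma$ be $n$-small. If every string of $L(\Gamma,p)\cap\Sigma^n$ is an $n$-digit prime in base $q$, then these strings form at most a fraction $2^{-\sigma/2}$ of the $n$-digit primes. In particular, no strongly length-bounded EFS over $\Sigma$ defines the primes in base $q$.*

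PROOF. There are $\Omega(q^n/n)$ such primes, so it suffices to bound the number of strings by $O(n^22^{-\sigma}q^n)$. The strings that are not plain satisfy this bound.

For a plain string of the language, take the template of Lemma 2.4. A variable absent from $G$ must have length one. Otherwise some choice of its value would make the resulting number divisible by $q+1$. Replacing the absent variables by their letters makes the template faithful.

For a true goal $S\in\mathcal S$, let $W(S)$ consist of the strings $\pi\theta$ for which $(\pi,G)$ is faithful and $G\theta=S$. These sets lie in the language, cover its plain strings, and have size at most $2^{\sigma^{11}}$. Put $m=\sigma^{12}$. By (1), the sets with fewer than $m$ elements cover at most $m2^{-2\sigma}q^n$ strings.

Suppose that $|W(S)|\ge m$, and choose $m$ templates giving distinct strings. The goal $S$ has at least $n-t$ letters, and the symbol boundaries of these templates cut it into at most $mt$ parts. So some window of $b=\lceil\sqrt n\rceil$ consecutive letters lies inside a variable of each template. Call the set of $q^b$ goals obtained by varying this window a *fibre*. Each short goal lies in at most $n$ fibres, so at most $n|\mathcal S|q^{-b}$ fibres arise.

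CLAIM: Each of these fibres contains at most $2^{1-j}q^b$ true goals, where $j=\lfloor m/8\rfloor$.

PROOF OF THE CLAIM. Fix a goal $S$ and templates giving the fibre, and let $z\in[0,q^b)$ be the numerical value of the window. The templates produce numbers $q^{e_i}z+v_i$, for $1\le i\le m$. All are $n$-digit primes whenever the goal is true. At $S$ they are distinct primes, whose ratio cannot be a power of $q$. So no two of the forms are proportional.

The integers $q^{e_i}v_k-q^{e_k}v_i$, for $i\ne k$, are thus nonzero and have modulus at most $q^{2n}$. Together they have $O(m^2n)=o(n^2)$ prime factors. Let $\mathcal P$ consist of the primes in $(n^2,n^4]$ dividing none of them. Mertens' theorem gives
$$\sum_{\ell\in\mathcal P}1/\ell=\ln2-o(1)\ge1/2.$$

Each $\ell\in\mathcal P$ excludes $m$ distinct residues of $z$. Apply Theorem 3.8 with $Z=q^b$ and $D=q^{b/2}$. Every product of $j$ distinct members of $\mathcal P$ is at most $n^{4j}\le D$. These products alone contribute at least
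$$\frac{(m/2-jm/n^2)^j}{j!}\ge\Bigl(\frac m{4j}\Bigr)^j\ge2^j$$
to the denominator. This proves the claim.

Hence the sets $W(S)$ with at least $m$ elements cover at most $2^{\sigma^{11}}\cdot n|\mathcal S|\cdot2^{1-j}\le|\mathcal S|$ strings. Now (1) completes the proof. □

## 4. Refutation and Definability

In this section, we return to hypothesis spaces and then examine the restriction on constants.

### 4.1. Finite Tell-tales

Let $\mathcal L_k$ be the class of languages defined by strongly length-bounded EFS's over $\Sigma$ with at most $k$ axioms, of arbitrary lengths. Write $L^{\le m}$ for the set of strings of $L$ of length at most $m$.

We recall two notions from [13], for a language $L\notin\mathcal L_k$. A finite set $T\subseteq L$ is a *finite tell-tale* if no $L'\in\mathcal L_k$ satisfies $T\subseteq L'\subsetneq L$. Finite sets $T\subseteq L$ and $F\subseteq\Sigma^*\setminus L$ form a *pair of definite finite tell-tales* if no member of $\mathcal L_k$ contains $T$ and avoids $F$.

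THEOREM 4.1. *There is a constant $C$, depending only on $q$, such that for $k\ge1$ and $m=2^{2^{Ck}}$, no member of $\mathcal L_k$ agrees with $H$ on all lengths up to $m$. Thus $H^{\le m}$ is a finite tell-tale of $H$ within $\mathcal L_k$, and $(H^{\le m},K^{\le m})$ is a pair of definite finite tell-tales.*

PROOF. Let $n_0$ be the least admissible length that exceeds $k^{100}$ and the threshold of Theorem 3.6. Choose admissible $n_{i+1}\in[n_i^{100},2n_i^{100}]$ for $0\le i<k$. Then $n_k\le2^{2^{O(k)}}$, and the $k+1$ intervals $(\lfloor n_i^{1/100}\rfloor,n_i]$ are disjoint.

Given a strongly length-bounded EFS with at most $k$ axioms, choose $i$ whose interval contains no head length. Delete the axioms with heads longer than $n_i$. They cannot occur in a derivation of a string of length $n_i$. The remaining EFS is $n_i$-small, so by Theorem 3.6 it disagrees with $H$ at that length. □

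### 4.2. Auxiliary Constants

Let $\mathrm{NTIME}(n)$ denote linear time on nondeterministic multitape Turing machines. Book&Greibach [5] proved that every language in this class is accepted by such a machine that reads one input letter at every step.

THEOREM 4.2. *Every $L\subseteq\Sigma^+$ in $\mathrm{NTIME}(n)$ is definable by a strongly length-bounded EFS with auxiliary constants. Some NP-complete language is definable by one without auxiliary constants. In either setting, all definable languages lie in NP.*

PROOF. Take a machine as in [5] and replace each tape by two stacks resting on blanks. A step replaces the top of each stack by at most two symbols. Let there be $k$ stacks, put $m=2k+1$, and group the steps into phases of length $m$.

Keep between $m$ and $2m-1$ top symbols of each stack in the finite control. Pack the rest, $m$ symbols to an auxiliary constant, above a bottom marker that supplies blanks when needed. After a phase, pushing or popping at most one constant per stack restores this form.

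Represent a configuration by $s(x,y_1,\dots,y_k)$, where $s$ is the finite control, $x$ is the unread input, and $y_i$ is a packed stack with its top on the left. A phase becomes a clause with one body atom that removes $m$ input letters and adds at most $k$ constants. The first phase starts from $p$ and also creates the $k$ markers. All these clauses decrease the length. When at most $m$ letters remain, acceptance depends only on them and the finite control, and clauses with empty bodies express it.

Constants are read and written only at the left ends of arguments. Replacing them by distinct binary words of equal length therefore gives a strongly length-bounded EFS over $\Sigma$ for a block encoding of $L$. By padding, $\mathrm{NTIME}(n)$ contains an NP-complete language, and its encoding is NP-complete.

Finally, the decrease of $2\ell-k$ in the proof of Lemma 2.4 shows that a derivation of $p(w)$ has fewer than $2|w|$ steps. It can be guessed and checked in polynomial time. □

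### 4.3. Relationships

Among subsets of $\Sigma^+$, let CF denote the context-free languages and co-CF their complements. Let LB and SLB denote the languages of length-bounded and strongly length-bounded EFS's over $\Sigma$. Let $\mathrm{SLB}^{\rm aux}$ allow auxiliary constants. Figure 1 collects the results; the first inclusion is proper because the clause $p(xx)\leftarrow$ defines the copy language.

$$\mathrm{CF}\subsetneq\mathrm{SLB}\subsetneq\mathrm{LB},\qquad\text{co-CF}\not\subseteq\mathrm{SLB},$$
$$\mathrm{CF}\subseteq\mathrm{NTIME}(n)\subseteq\mathrm{SLB}^{\rm aux}\subseteq\mathrm{NP}.$$

Figure 1: Definability over an alphabet with at least two letters.

We have not determined whether $\text{co-CF}\subseteq\mathrm{SLB}^{\rm aux}$. By the second line, a negative answer would prove that $\mathrm{NTIME}(n)$ is not closed under complement.
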